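# Near-Optimality of the Extragradient Method for Lipschitz Pseudomonotone Equilibrium Problems in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract:** Inertial terms are often added to extragradient methods in order to accelerate them on pseudomonotone equilibrium problems. We prove that, in the worst case and in sufficiently high dimension, no algorithm can reduce the number of evaluations needed for a small residual by more than logarithmic factors. Consider an $L$-Lipschitz, $\gamma$-strongly pseudomonotone variational inequality, where $\gamma=0$ is allowed, with a solution within distance $R$ of the starting point. Put $M=\min\{L/\gamma,\,L^2R^2/\varepsilon^2\}$. For large $M$, every randomized algorithm needs $\Omega\big((1+\sigma^2/\varepsilon^2)M/\ln^2M\big)$ independent unbiased evaluations of variance at most $\sigma^2$ to reach residual $\varepsilon$. The extragradient method without inertia attains this bound up to logarithms. With exact evaluations and $\gamma=0$, the optimal power of $1/\varepsilon$ is therefore two, whereas it is one for monotone problems. The same construction shows that the $O(1/T)$ rate for the dual gap fails for pseudomonotone operators, and that Nesterov's acceleration fails for cyclically pseudomonotone operators.

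**Keywords:** equilibrium problem; variational inequality; strong pseudomonotonicity; inertial method; lower complexity bound

## 1. Background

Let $\mathcal K$ be a closed convex subset of a real Hilbert space $\mathcal H$, with $0\in\mathcal K$. Let $f:\mathcal H\times\mathcal H\to\mathbb R$ vanish on the diagonal and be convex and continuous in its second argument. The *equilibrium problem* [1] asks for

$$v^*\in\mathcal K\quad\text{with}\quad f(v^*,v)\ge0\quad\text{for all }v\in\mathcal K. \tag{1}$$

Given $L>0$ and $0\le\gamma\le L$, we use the following properties, in which all points range over $\mathcal K$.

(i) $f$ is *$\gamma$-strongly pseudomonotone* if $f(u,v)\ge0$ implies $f(v,u)\le-\gamma\|u-v\|^2$. The case $\gamma=0$ is pseudomonotonicity.

(ii) $f$ is *cyclically pseudomonotone* [2] if, whenever $u_{n+1}=u_1$ and the numbers $f(u_i,u_{i+1})$, $1\le i\le n$, are all nonnegative, they all vanish.

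(iii) $f$ is of *Lipschitz type* if $f(u,w)\le f(u,v)+f(v,w)+\frac L2\|u-v\|^2+\frac L2\|v-w\|^2$.

For $f(u,v)=\langle G(u),v-u\rangle$, problem (1) is a variational inequality, and we apply the terms in (i) and (ii) to $G$. An $L$-Lipschitz operator $G$ satisfies (iii). Accuracy is measured by the *residual*

$$r(u)=2L\,\Big\|u-\arg\min_{v\in\mathcal K}\Big\{\frac{1}{2L}f(u,v)+\frac12\|u-v\|^2\Big\}\Big\|. \tag{2}$$

This is the usual stopping quantity, normalized by the step size. For a variational inequality on $\mathcal K=\mathcal H$ it equals $\|G(u)\|$. When some solution satisfies $\|v^*\|\le R$ and the target residual is $\varepsilon$, we write

$$\kappa=L/\gamma\in[1,\infty],\qquad \Lambda=(LR/\varepsilon)^2,\qquad M=\min\{\kappa,\Lambda\}.$$

Korpelevich's extragradient method [3] was carried over to (1) in [4] and studied under strong pseudomonotonicity in [5]. Many inertial methods followed, for example [6,7]. Kumam and Muangchoo [8] proved strong convergence of a relaxed inertial subgradient extragradient method and reported that inertia improved its performance in experiments. This raises the question whether inertia, or any other device, improves the guaranteed order of convergence on this class.

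For monotone problems such improvements exist. Averaging gives a dual gap of order $1/T$ after $T$ evaluations [9]. Anchoring and momentum improve the residual from order $T^{-1/2}$ to order $T^{-1}$ [10–12]. Recursive regularization reduces the cost of noise of variance $\sigma^2$ to $\sigma^2/\varepsilon^2$, up to logarithms [13,14]. For cyclically monotone operators, which are gradients of convex functions, Nesterov's inertial method replaces $\kappa$ by $\sqrt\kappa$ [15].

For pseudomonotone problems, the established guarantees are of order $\varepsilon^{-2}$ with exact evaluations [16] and $\varepsilon^{-4}$ with noisy ones [17]; see [18] for distance estimates under strong pseudomonotonicity. Lower bounds obtained from monotone examples [19,20] cannot explain this difference. Lower bounds of orders $\varepsilon^{-2}$ and $\varepsilon^{-4}$ are known for general nonconvex minimization [21,22], but their examples are not pseudomonotone. We know of no earlier result that closes the gap.

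We close it up to logarithms, using one explicit family of operators. The table gives numbers of evaluations in high dimension, with constants and logarithmic factors omitted.

| Task | Monotone: known upper bound | Pseudomonotone: lower bound proved here | Attained by extragradient |
|---|---|---|---|
| Residual $\varepsilon$, exact, $\gamma=0$ | $\sqrt\Lambda$ | $\Lambda$ | yes |
| Residual $\varepsilon$, noisy, $\gamma=0$ | $\sqrt\Lambda+\sigma^2/\varepsilon^2$ | $\Lambda(1+\sigma^2/\varepsilon^2)$ | yes |
| Residual $\varepsilon$, noisy, $\kappa\le\Lambda$ | $\kappa+\sigma^2/\varepsilon^2$ | $\kappa(1+\sigma^2/\varepsilon^2)$ | yes |
| Distance below $R/4$, exact, cyclic case | $\sqrt\kappa$ | $\kappa$ | yes |
| Dual gap $\varepsilon R$ on a ball of radius $2R$, exact, $\gamma=0$ | $\sqrt\Lambda$ | $\Lambda$ | not claimed |

Several ingredients of the proof are standard. Instances that reveal one direction at a time go back to Nemirovski and Yudin [23]. We hide the directions by a random rotation, as in [21,24], and delay their discovery by a Bernoulli variable, as in [22]. Our operator is normal to a nested family of convex sets, an object studied since de Finetti [25]. The new ingredient is the choice of this family. It comes from distributing a unit budget among exponential terms in a fixed order, and its normalized normal field has a Lipschitz constant independent of the dimension. The upper bound follows the usual extragradient analysis and is included for comparison.

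Section 2 fixes the model of computation. Section 3 gives the construction and the complexity theorems, and Section 4 works out two examples.

## 2. Preliminaries

An *oracle of variance $\sigma^2$* for $G$ answers a query $u\in\mathcal H$ with a vector $\widehat G(u,\xi)$ such that

$$\mathbb E\,\widehat G(u,\xi)=G(u),\qquad \mathbb E\|\widehat G(u,\xi)-G(u)\|^2\le\sigma^2.$$

Each call uses a fresh independent sample $\xi$. The oracle is *exact* if $\sigma=0$.

An *algorithm* chooses each query, and finally its output $\hat u\in\mathcal K$, as a measurable function of earlier answers and of its own random seed. It knows $\mathcal K$ and all the constants, and it may query outside $\mathcal K$. Only oracle calls are counted, so projections, relaxation and inertial terms of any length are free.

For a variational inequality on a bounded set, the *gap* and the *dual gap* are

$$\operatorname{gap}(u)=\sup_{v\in\mathcal K}\langle G(u),u-v\rangle,\qquad \operatorname{gap}^*(u)=\sup_{v\in\mathcal K}\langle G(v),u-v\rangle .$$

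We write $\mathbb B_t$ for the closed ball of radius $t$ about the origin.

**Lemma 1.** *For $z\in\mathcal H$ and $y\in\mathcal K$, the metric projection satisfies $\langle z-P_{\mathcal K}z,\,y-P_{\mathcal K}z\rangle\le0$.*

**Lemma 2** ([26], Lemma 2.2)**.** *Let $a$ be uniformly distributed on the unit sphere of an $n$-dimensional subspace of $\mathcal H$. For $x\ne0$ and $t>0$,*

$$\mathbb P\{\langle a,x\rangle\ge t\}\le\exp\big(-nt^2/(2\|x\|^2)\big).$$

**Lemma 3** ([4,5])**.** *Let $f$ satisfy* (i) *and* (iii)*, and let $v^*$ solve* (1)*. For $u\in\mathcal K$ and $\zeta>0$, let $v$ minimize $\zeta f(u,\cdot)+\frac12\|u-\cdot\|^2$ over $\mathcal K$, and let $u^+$ minimize $\zeta f(v,\cdot)+\frac12\|u-\cdot\|^2$ over $\mathcal K$. Then*

$$\|u^+-v^*\|^2\le\|u-v^*\|^2-(1-\zeta L)\big(\|u-v\|^2+\|u^+-v\|^2\big)-2\gamma\zeta\|v-v^*\|^2 .$$

## 3. Main Results

All the lower bounds come from rescaling the following operator.

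---

**Construction 1.** The operator $F:\mathcal H\to\mathcal H$.

**Step 0:** Take an integer $N\ge256$ and orthonormal vectors $a_1,\dots,a_N$. Set

$$\ell=1+\ln(4N),\qquad D=D_N=2\ell\sqrt N .$$

**Step 1:** Define

$$q_0(x)=\frac{\|x\|^2}{D^2},\qquad q_j(x)=e^{1-\langle a_j,x\rangle}\quad(1\le j\le N),\qquad A_j=q_0+\dots+q_j .$$

**Step 2:** Truncate the partial sums at one:

$$p_j=\min\{A_j,1\}-\min\{A_{j-1},1\},\qquad p=(p_1,\dots,p_N).$$

**Step 3:** With $\|p\|$ the Euclidean norm, put

$$g(x)=\frac{2x}{D^2}-\sum_{j=1}^Np_j(x)a_j,\qquad b(x)=\|p(x)\|+\frac1D,\qquad F(x)=\frac{g(x)}{b(x)} .$$

---

The numbers $p_j$ are nonnegative and their sum is at most one, so $1/D\le b\le2$. If $\|x\|\le D$, then $\|g(x)\|\le2/D+\|p(x)\|\le2b(x)$. If $\|x\|\ge D$, then $p(x)=0$. Hence

$$\|F(x)\|\le2\quad\text{for }\|x\|\le D,\qquad F(x)=\frac{2x}D\quad\text{for }\|x\|\ge D. \tag{3}$$

For $s\in[0,N]$, define

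$$\Phi_s=q_0+\sum_{j=1}^Nw_j(s)q_j,\qquad w_j(s)=\min\{1,\max\{0,s-j+1\}\}.$$

For fixed $x$, the value $\Phi_s(x)$ increases continuously and strictly from $A_0(x)$ to $A_N(x)$. Let $s(x)=0$ if $A_0(x)\ge1$, let $s(x)=N$ if $A_N(x)\le1$, and otherwise let $s(x)$ solve $\Phi_s(x)=1$. Then

$$s(x)>0\ \Longrightarrow\ \Phi_{s(x)}(x)\le1,\qquad s(x)<N\ \Longrightarrow\ \Phi_{s(x)}(x)\ge1. \tag{4}$$

In all three cases $p_j(x)=w_j(s(x))q_j(x)$. Thus $g(x)$ is the gradient at $x$ of $\Phi_s$, with $s$ frozen at $s(x)$. Since every $q_j$ is convex,

$$\Phi_{s(x)}(y)\ge\Phi_{s(x)}(x)+\langle g(x),y-x\rangle+\frac{\|y-x\|^2}{D^2}\qquad(x,y\in\mathcal H). \tag{5}$$

**Lemma 4.** *On the whole of $\mathcal H$, the operator $F$ is cyclically pseudomonotone and strongly pseudomonotone with modulus $1/(2D^2)$.*

**Proof.** Suppose that $x\ne y$ and $\langle F(x),y-x\rangle\ge0$. Write $s=s(x)$ and $t=s(y)$. By (5),

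$$\Phi_s(y)>\Phi_s(x). \tag{6}$$

If $t>s$, then (4) and (6) give $1\ge\Phi_t(y)>\Phi_s(y)>\Phi_s(x)\ge1$, which is impossible. If $t<s$, then (4) gives

$$\Phi_t(x)\le\Phi_s(x)\le1\le\Phi_t(y). \tag{7}$$

Together with (6) for $t=s$, this shows that $\Phi_t(x)\le\Phi_t(y)$ in every case. Applying (5) at $y$, we obtain $\langle g(y),x-y\rangle\le-\|x-y\|^2/D^2$. Division by $b(y)\le2$ proves strong pseudomonotonicity.

Next put $U(z)=\Phi_{s(z)}(z)-s(z)$. We have $U(y)>U(x)$, by (6) when $t=s$ and by (7) when $t<s$. Along a cycle as in (ii), the function $U$ would therefore increase strictly at every nonzero step. So all points of the cycle coincide. □

**Lemma 5.** *The operator $F$ is $7$-Lipschitz on $\mathcal H$.*

**Proof.** The maps $p,g,b,F$ are locally Lipschitz, hence absolutely continuous on segments. Fix a line with unit direction $h$, put $h_j=\langle a_j,h\rangle$, and let a prime denote differentiation along the line. It suffices to show that $\|F'\|\le7$ almost everywhere.

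The line is covered by the sets

$$\{A_0\ge1\},\qquad\{A_N\le1\},\qquad\{A_{k-1}\le1\le A_k\}\quad(1\le k\le N).$$

Two absolutely continuous maps have equal derivatives almost everywhere on the set where they agree. We may therefore differentiate the formula valid on each set.

On the first set, (3) gives $\|F'\|=2/D$. On all the others, $\|x\|\le D$. On the second set, $p_j=q_j$ and $p_j'=-p_jh_j$, so $\|p'\|\le\|p\|$. On the set with index $k$,

$$p=(q_1,\dots,q_{k-1},\,1-A_{k-1},\,0,\dots,0).$$

It follows that

$$p_j'=-p_jh_j\quad(j<k),\qquad p_k'=-\frac{2\langle x,h\rangle}{D^2}+\sum_{j<k}p_jh_j .$$

Since $\sum_jh_j^2\le1$, we obtain $\|p'\|\le\|p\|+2/D+\|p\|=2b$.

Thus, almost everywhere outside the first set, $|b'|\le2b$ and $\|g'\|\le2/D^2+2b\le3b$. By (3),

$$\|F'\|\le\frac{\|g'\|}b+\|F\|\frac{|b'|}b\le3+4=7. \qquad\square$$

The next lemma shows that a point cannot be accurate unless it has advanced along the late directions $a_j$.

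**Lemma 6.** *The operator $F$ has a unique zero $x^*$, and $\|x^*\|\le D$. Moreover:*

(a) *If $\langle a_N,x\rangle\le1$ or $\|x\|\ge D$, then $\|F(x)\|\ge1/4$.*

(b) *Let $\mathcal K=\mathbb B_{2D}$. If $x\in\mathcal K$ and $\langle a_j,x\rangle\le1$ for all $j>N/256$, then*

$$\operatorname{gap}(x)\ge D/4,\qquad\operatorname{gap}^*(x)\ge D/8,\qquad\|x-x^*\|\ge D/4 .$$

**Proof.** Put $\bar a=N^{-1/2}\sum_ja_j$ and $\bar x=\frac D2\bar a=\ell\sum_ja_j$. Then $q_0(\bar x)=1/4$ and $q_j(\bar x)=1/(4N)$ for $j\ge1$, so $\Phi_N(\bar x)=1/2$.

The minimizer $x^*$ of the strongly convex function $\Phi_N$ therefore satisfies $\Phi_N(x^*)\le1/2$. Hence $\|x^*\|\le D$, $s(x^*)=N$ and $g(x^*)=\nabla\Phi_N(x^*)=0$. Uniqueness follows from Lemma 4.

(a) By (3), we may assume that $\|x\|<D$ and $q_N(x)\ge1$. Then $\Phi_{s(x)}(x)=1$, while $\Phi_{s(x)}(\bar x)\le1/2$. Inequality (5) yields

$$\|g(x)\|\,\|x-\bar x\|\ge\frac12+\frac{\|x-\bar x\|^2}{D^2}\ge\frac{\|x-\bar x\|}D .$$

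So $\|g(x)\|\ge1/D$. Since $\|p(x)\|\le\|g(x)\|+2/D$, we conclude that $b(x)\le\|g(x)\|+3/D\le4\|g(x)\|$.

(b) We have $\operatorname{gap}(x)=\langle F(x),x\rangle+2D\|F(x)\|$. If $\|x\|\le D$, this is at least $D/4$ by (a). Otherwise it is at least $4D$ by (3).

Split the indices at $N/256$. The Cauchy–Schwarz inequality and $\ell\ge6$ give

$$\langle\bar a,x\rangle\le\frac{\|x\|}{16}+\sqrt N\le\frac D8+\frac D{2\ell}\le\frac D4 .$$

Thus $\langle\bar a,\bar x-x\rangle\ge D/4$. Direct substitution shows that

$$g(\bar x)=-\frac{1-2/\ell}{4\sqrt N}\,\bar a,\qquad b(\bar x)=\frac{1+2/\ell}{4\sqrt N},\qquad F(\bar x)=-\frac{\ell-2}{\ell+2}\,\bar a .$$

Consequently $\operatorname{gap}^*(x)\ge\langle F(\bar x),x-\bar x\rangle\ge D/8$.

Finally, $F(x^*)=0$ and pseudomonotonicity give $\langle F(\bar x),x^*-\bar x\rangle\le0$, that is, $\langle\bar a,x^*-\bar x\rangle\ge0$. Hence $\langle\bar a,x^*-x\rangle\ge D/4$. □

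We now define an oracle for $F$. Fix $\rho\in(0,1]$, and let $\xi$ equal $1$ with probability $\rho$ and $0$ otherwise. Let $k=k(x)$ be the least index with $\langle a_k,x\rangle\le1$. If there is none, put $\widehat F(x,\xi)=F(x)$. Otherwise $q_k(x)\ge1$, so

$$p_k(x)=1-\min\{A_{k-1}(x),1\},\qquad p_j(x)=0\quad(j>k), \tag{8}$$

and we put

$$\widehat F(x,\xi)=\frac1{b(x)}\Big(\frac{2x}{D^2}-\sum_{j<k}p_j(x)a_j-\frac\xi\rho\,p_k(x)a_k\Big). \tag{9}$$

This oracle is unbiased. Because $p_k\le b$, its variance is at most $(1-\rho)/\rho$. It is exact for $\rho=1$.

**Lemma 7.** *Let $(a_1,\dots,a_N)$ be a uniformly random orthonormal system in a fixed subspace of dimension*

$$d\ge N+8D^2\ln\big(8(T+N)\big).$$

*Suppose that an algorithm makes $T$ calls to* (9)*, with samples $\xi_1,\dots,\xi_T$, and put $S_t=\xi_1+\dots+\xi_t$. With probability at least $7/8$, its output $\hat x$ satisfies either $\|\hat x\|>2D$ or $\langle a_j,\hat x\rangle\le1$ for all $j>S_T$.*

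**Proof.** Condition on the algorithm's seed and on all the $\xi_t$, which are independent of the $a_j$. We compare the true run with a simulated one.

At call $t$, put $m=S_{t-1}$. If $m\ge N$, the simulation uses the true oracle. If $m<N$, it replaces $k(x)$ by

$$k=\min\big(\{m+1\}\cup\{j\le m:\langle a_j,x\rangle\le1\}\big).$$

It then computes $p_1,\dots,p_{k-1}$ as in Construction 1, the remaining entries from (8), the number $b$ from this vector $p$, and the answer from (9).

The simulated $p$ and $b$ depend only on $x$ and $a_1,\dots,a_m$. The vector $a_{m+1}$ can enter the answer only when $\xi_t=1$. By induction, the $t$-th simulated query is a function of the $a_j$ with $j\le S_{t-1}$, and the simulated output is a function of the $a_j$ with $j\le S_T$.

The simulated answer equals the true one if $\langle a_{m+1},x\rangle\le1$. It also does so if $\|x\|\ge D$, since both answers are then $2x/D$.

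Given $a_1,\dots,a_m$, each later vector $a_j$ is uniform on the unit sphere of a subspace of dimension $d-m$. For a point $x$ determined by $a_1,\dots,a_m$, Lemma 2 therefore gives

$$\mathbb P\{\|x\|\le2D,\ \langle a_j,x\rangle>1\}\le e^{-(d-N)/(8D^2)}\le\frac1{8(T+N)} .$$

Apply this to each simulated query with $j=m+1$, and to the simulated output with every $j>S_T$. There are at most $T+N$ such events. If none occurs, the two runs agree call by call, and the output has the stated property. □

For $\alpha,\beta>0$, the rescaled operator

$$G(u)=\alpha F(u/\beta) \tag{10}$$

is cyclically pseudomonotone. It has Lipschitz constant $7\alpha/\beta$, modulus $\alpha/(2\beta D^2)$, and a zero $v^*=\beta x^*$ of norm at most $\beta D$.

**Theorem 1.** *There are absolute constants $c,C>0$ with the following property. Let $L,R,\varepsilon>0$, $\sigma\ge0$ and $0\le\gamma\le L$, and suppose that $M\ge C$. Let*

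$$T\le c\Big(1+\frac{\sigma^2}{\varepsilon^2}\Big)\frac M{\ln^2M},\qquad\dim\mathcal H\ge CM\ln(T+M),$$

*and let $\mathcal K$ be $\mathcal H$ or $\mathbb B_{2R}$. For every algorithm making at most $T$ calls, there are an operator $G$ and an oracle of variance $\sigma^2$ such that:*

(a) *$G$ is $L$-Lipschitz, $\gamma$-strongly pseudomonotone and cyclically pseudomonotone on $\mathcal H$, and it vanishes at a point of $\mathbb B_R$;*

(b) *the output satisfies $r(\hat u)>\varepsilon$ with probability at least $3/4$.*

**Proof.** Let $N$ be the largest integer with $D_N^2\le M/1225$. For large $C$, we have $N\ge256$ and $N\ge c_1M/\ln^2M$ with an absolute constant $c_1>0$. The dimension condition of Lemma 7 also holds. Choose

$$\alpha=5\varepsilon,\qquad\beta=\frac{35\varepsilon}L,\qquad\rho=\frac{\alpha^2}{\alpha^2+\sigma^2} .$$

The operator (10) is $L$-Lipschitz and has modulus $L/(14D^2)\ge\gamma$, and $\beta D\le R$. This proves (a). The oracle $\alpha\widehat F(u/\beta,\xi)$ has variance at most $\alpha^2(1-\rho)/\rho=\sigma^2$.

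We claim that $r(u)=\|G(u)\|$ on $\mathcal K$. It suffices to check that $u-G(u)/(2L)\in\mathcal K$, and we use (3). If $\|u\|\le\beta D$, this point has norm at most $\beta D+\beta/7\le2R$. Otherwise it equals $(1-1/(7D))u$. The claim follows.

We may assume that exactly $T$ calls are made. Since $\rho(1+\sigma^2/\varepsilon^2)\le25$, a sufficiently small $c$ gives $\mathbb ES_T=T\rho\le N/16$. By Markov's inequality, $S_T<N$ with probability at least $7/8$.

Choose the system $(a_j)$ at random as in Lemma 7. With probability at least $3/4$, the point $\hat u/\beta$ satisfies the hypothesis of Lemma 6(a), and then $r(\hat u)\ge\alpha/4>\varepsilon$. By averaging, some fixed system gives the same probability bound. □

The same operator is hard for the other usual measures of accuracy.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $L,R>0$, let $T\ge1$ be an integer, and put*

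$$D=32\sqrt T\,\big(1+\ln(1024T)\big).$$

*Suppose that $\dim\mathcal H\ge CT\ln^3(T+1)$ and $\mathcal K=\mathbb B_{2R}$. For every algorithm making at most $T$ exact calls, there is an operator $G$ with a zero $v^*\in\mathbb B_R$ that is $L$-Lipschitz, cyclically pseudomonotone and $L/(14D^2)$-strongly pseudomonotone on $\mathcal H$, and for which, with probability at least $7/8$,*

$$r(\hat u)\ge\frac{LR}{28D},\qquad\min\{\operatorname{gap}(\hat u),\operatorname{gap}^*(\hat u)\}\ge\frac{LR^2}{56D},\qquad\|\hat u-v^*\|\ge\frac R4 .$$

**Proof.** Take $N=256T$, so that $D_N=D$. Take $\rho=1$, $\beta=R/D$ and $\alpha=L\beta/7$. Now $S_T=N/256$. By Lemma 7, the point $\hat u/\beta$ satisfies the hypotheses of both parts of Lemma 6 with probability at least $7/8$.

Under (10), operator values are multiplied by $\alpha$, distances by $\beta$ and gaps by $\alpha\beta$. As in Theorem 1, $r=\|G\|$ on $\mathcal K$, and averaging fixes the system $(a_j)$. □

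Here $\kappa=14D^2$. The last inequality thus shows that $\Omega(\kappa/\ln^2\kappa)$ calls are needed merely to reduce the distance bound by a constant factor, although the operator is cyclically pseudomonotone.

**Corollary 1.** *Let $\nu\in[0,1]$ and $L_\nu>0$, and let $T,D,\mathcal H,\mathcal K$ be as in Theorem 2. For every algorithm making at most $T$ exact calls, there is a continuous pseudomonotone operator $G$ with a zero in $\mathbb B_R$ such that $\|G(u)-G(v)\|\le L_\nu\|u-v\|^\nu$ on $\mathcal K$ and, with probability at least $7/8$,*

$$\min\{\operatorname{gap}(\hat u),\operatorname{gap}^*(\hat u)\}\ge\frac{L_\nu R^{1+\nu}}{64D^\nu} .$$

**Proof.** On $\mathbb B_{2D}$, Lemma 5 and (3) give

$$\|F(x)-F(y)\|\le\min\{7\|x-y\|,8\}\le8\|x-y\|^\nu .$$

Repeat the proof of Theorem 2 with $\alpha=L_\nu\beta^\nu/8$. □

For $\nu>0$, this matches the rate $T^{-\nu/2}$ of Dang and Lan [16] for the gap, up to a logarithm. For $\nu=0$, it shows that bounded pseudomonotone operators admit no dimension-free convergence rate for the dual gap. Bounded monotone operators admit the classical rate $T^{-1/2}$.

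We next show that Theorem 1 is attained, up to logarithms, without inertia.

---

**Algorithm 1.** Extragradient method with averaged evaluations.

**Step 0:** Put $u_0=0$, $\zeta=1/(2L)$, $\tau=1/(5\kappa)$ and

$$B=\max\{1,\lceil256\sigma^2/\varepsilon^2\rceil\},\qquad n_0=\lceil\tau^{-1}\ln(1+256\tau\Lambda)\rceil .$$

If $\tau=0$, take $n_0=\lceil256\Lambda\rceil$.

**Step 1:** For $0\le n<n_0$, compute

$$v_n=P_{\mathcal K}(u_n-\zeta z_n),\qquad u_{n+1}=P_{\mathcal K}(u_n-\zeta z_n'),$$

where $z_n$ and $z_n'$ are means of $B$ oracle answers at $u_n$ and $v_n$, respectively.

**Step 2:** Output $u_n$, $0\le n<n_0$, with probability proportional to $\omega_n=(1-\tau)^{-n-1}$.

---

**Theorem 3.** *Let $G$ be $L$-Lipschitz and $\gamma$-strongly pseudomonotone on $\mathcal K$, with a solution $v^*\in\mathbb B_R$, and let $\Lambda\ge1$. With any oracle of variance $\sigma^2$, Algorithm 1 gives $r(\hat u)\le\varepsilon$ with probability at least $3/4$. For an absolute constant $C$, its number of calls is at most*

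$$C\Big(1+\frac{\sigma^2}{\varepsilon^2}\Big)M\ln\Big(e+\frac\Lambda\kappa\Big).$$

**Proof.** Apply Lemma 1 to $u_{n+1}$ with $y=v^*$, and to $v_n$ with $y=u_{n+1}$. Adding the two inequalities and using

$$2\zeta\langle z_n-z_n',u_{n+1}-v_n\rangle\le\zeta^2\|z_n-z_n'\|^2+\|u_{n+1}-v_n\|^2,$$

we obtain

$$\|u_{n+1}-v^*\|^2\le\|u_n-v^*\|^2-\|u_n-v_n\|^2+\zeta^2\|z_n-z_n'\|^2-2\zeta\langle z_n',v_n-v^*\rangle .$$

The error in $z_n'$ has conditional mean zero, so

$$\mathbb E\|z_n-z_n'\|^2\le2L^2\,\mathbb E\|u_n-v_n\|^2+3\sigma^2/B .$$

Also $\langle G(v_n),v_n-v^*\rangle\ge\gamma\|v_n-v^*\|^2$. With $\delta_n=\mathbb E\|u_n-v^*\|^2$, it follows that

$$\delta_{n+1}\le\delta_n-\tfrac12\,\mathbb E\|u_n-v_n\|^2-\kappa^{-1}\mathbb E\|v_n-v^*\|^2+3\zeta^2\sigma^2/B. \tag{11}$$

The Cauchy–Schwarz inequality and $4+\kappa\le5\kappa$ give

$$\tfrac14\|u_n-v_n\|^2+\kappa^{-1}\|v_n-v^*\|^2\ge\tau\|u_n-v^*\|^2 .$$

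Nonexpansiveness of the projection gives

$$\zeta^2r(u_n)^2\le2\|u_n-v_n\|^2+2\zeta^2\|z_n-G(u_n)\|^2 .$$

Substituting both into (11), we get

$$\delta_{n+1}\le(1-\tau)\delta_n-\frac{\zeta^2}8\,\mathbb E\,r(u_n)^2+\frac{4\zeta^2\sigma^2}B. \tag{12}$$

The weights satisfy $W:=\sum_{n<n_0}\omega_n\ge(e^{\tau n_0}-1)/\tau\ge256\Lambda$, where the middle expression means $n_0$ if $\tau=0$. Multiplying (12) by $\omega_n$ and summing yields

$$\mathbb E\,r(\hat u)^2\le\frac{32L^2R^2}W+\frac{32\sigma^2}B\le\frac{\varepsilon^2}4 .$$

Markov's inequality gives the probability bound. The algorithm makes $2n_0B$ calls, and $n_0\le1+256M\ln(e+\Lambda/\kappa)$. □

For $\sigma=0$, inequality (12) also reduces the distance by a constant factor in $O(\kappa)$ calls, which matches Theorem 2 up to logarithms.

We finally return to general bifunctions. A *section call* at $u$ returns the entire function $f(u,\cdot)$, and so permits the exact solution of any convex subproblem built from it.

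**Corollary 2.** *Consider problems* (1) *that satisfy* (i) *and* (iii) *and have a solution in $\mathbb B_R$, in an infinite-dimensional Hilbert space. Let $T^*$ be the least worst-case number of section calls with which $r(\hat u)\le\varepsilon$ can be guaranteed with probability at least $3/4$. There are absolute constants $c,C>0$ such that, for $M\ge C$,*

$$\frac{cM}{\ln^2M}\le T^*\le CM\ln\Big(e+\frac\Lambda\kappa\Big).$$

*The extragradient method with constant step $1/(2L)$ attains the upper bound.*

**Proof.** For $f(u,v)=\langle G(u),v-u\rangle$, a section call is equivalent to an exact evaluation of $G$. Theorem 1 therefore gives the lower bound.

For general $f$, Lemma 3 with $\zeta=1/(2L)$ gives (11) with $\sigma=0$, and $\zeta r(u_n)=\|u_n-v_n\|$. The remainder of the proof of Theorem 3 applies unchanged. □

## 4. Illustration

Both examples are evaluated directly from Construction 1.

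**Example 1.** The operator $F$ is not monotone. Take $x=a_1$ and $y=2a_1+a_2$. As $N\to\infty$, the first two entries of $p(x)$ tend to $(1,0)$ and those of $p(y)$ tend to $(e^{-1},1-e^{-1})$. All other entries vanish. Therefore

$$\langle F(y)-F(x),y-x\rangle\longrightarrow1-\big(e^{-2}+(1-e^{-1})^2\big)^{-1/2}\approx-0.37 .$$

Progress along $a_1$ releases part of the budget, which passes to $a_2$. The field turns toward the next direction without losing its size, and this repeats along all $N$ directions.

**Example 2.** On $\mathcal K=\mathcal H=\mathbb R^N$, the method of [8] applied to $F$ reads

$$w_n=u_n+\theta_n(u_n-u_{n-1}),\qquad v_n=w_n-\zeta_nF(w_n),\qquad u_{n+1}=w_n-\vartheta_n\zeta_nF(v_n).$$

Start from $u_{-1}=u_0=0$, and let $V_k=\operatorname{span}\{a_1,\dots,a_k\}$. By (8), $F(V_k)\subset V_{k+1}$ for $k<N$. Hence $w_n\in V_{2n}$ whenever $2n<N$. For these $n$, Lemma 6(a) gives

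$$\|w_n-v_n\|\ge\zeta_n/4,$$

whatever the inertial parameters $\theta_n$, the relaxations $\vartheta_n$ and the positive steps $\zeta_n$ may be. A small value of $\|w_n-v_n\|$ in this range only reflects a small step size. By Theorem 3, the method without inertia reaches residual $1/5$ within $O(N\ln^2N)$ iterations.

## 5. Conclusions

For Lipschitz pseudomonotone and strongly pseudomonotone problems in high dimension, the extragradient method has the best possible worst-case residual complexity up to logarithmic factors. This holds for equilibrium problems with exact subproblems and for variational inequalities with noise of bounded variance. Inertia may still improve constants or help on particular instances, but a polynomial improvement of these guarantees requires a stronger hypothesis.

Some questions remain open. We have not removed the logarithmic gap between the bounds, and we give no matching upper bound for the dual gap. The results do not cover the smaller classes of gradient fields or of operators with Lipschitz Jacobians. Finally, the noise in (9) depends discontinuously on the query, so the stochastic lower bound does not extend to models in which every sample is itself Lipschitz, as is assumed in [17].
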